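# Smooth Sensitivity over Conjunctive Queries: Algorithms and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact computation of smooth sensitivity for counting conjunctive queries. The *smooth sensitivity* is the largest effect of one tuple on the count over all databases, discounted by $e^{-\beta}$ for each edit that separates the database from the given one. Dong and Yi (2022) left open whether it can be computed in polynomial time. We prove that: (i) for every fixed $\beta$, it can for all full conjunctive queries, including those with self-joins; (ii) for non-Boolean queries with projection over private relations, it can if edits are insertions and deletions, but if substitutions are also edits, then $N^{O(\log N)}$ time is optimal under the Exponential Time Hypothesis; and (iii) when $\beta$ is part of the input, each self-join-free join query is either solvable in time polynomial in $N$ and $1/\beta$ or **NP**-hard. The proofs treat smooth sensitivity as a data poisoning problem, and one step in (iii) builds on the analysis of optimal attacks on Naive Bayes by Bian et al. (2024).

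## 1. Introduction

A differentially private count must hide the effect of any single tuple. When the query contains a join, that effect is unbounded in the worst case, so the noise has to depend on the database. The standard scale for such noise is the smooth sensitivity of Nissim et al. (2007), the smallest smooth upper bound on the local sensitivity.

Polynomial algorithms for it are known for special queries, such as triangles (Nissim et al., 2007) and stars (Karwa et al., 2014). For general joins over $N$ tuples, the best previous bound is $N^{O(\log N)}$ (Dong & Yi, 2021). Systems therefore use larger substitutes (Johnson et al., 2018; Dong & Yi, 2021), and recent work still regards the exact value as intractable (Sadia et al., 2026). Dong and Yi (2022, Section 1.6) record the following question as open:

> *Is the smooth sensitivity of every conjunctive query computable in time polynomial in the size of the database?*

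An example shows how we approach it.

**Example 1.1.** A hospital counts the (visit, diagnosis, prescription) triples that belong to a common patient. Its database has one patient, with one visit, one diagnosis and two prescriptions. Removing the visit changes the count by $1\cdot 2=2$.

Now let an attacker insert tuples to make the visit more influential, paying a factor $e^{-\beta}=0.7$ per insertion. Adding two diagnoses and one prescription earns $0.7^3\cdot 3\cdot 3=3.087$. A fourth diagnosis would multiply the effect by only $4/3<1/0.7$, so it is not worth its price. The smooth sensitivity is $3.087$.

This attacker manipulates a product of counts, which is also the situation of Bian et al. (2024), who poison a Naive Bayes classifier. They describe optimal attacks by examining one edit at a time. Edits in the wrong direction are wasted. The effect of a useful edit is the product of the other counts. Since returns do not diminish, the whole budget can go to one kind of edit. A join count is a sum of such products, and we carry the last observation over to Lemma 5.3. We study two problems.

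**Fixed Smoothing Problem:** For a fixed query and a fixed $\beta$, compute the smooth sensitivity of a given database.

**Variable Smoothing Problem:** Do the same when $\beta$ is part of the input.

**Contributions.** The first problem is the question of Dong and Yi. Let $h=\lceil 1/(1-e^{-\beta})\rceil\le 2+1/\beta$.

- For every full conjunctive query, we compute the smooth sensitivity in time $(N+h)^{O(h)}$. Under the Exponential Time Hypothesis (ETH), the exponent cannot be $o(h)$ (Section 3).
- For non-Boolean queries with projection over private relations, we give a polynomial algorithm for insertions and deletions. With substitutions, a three-atom query has no $N^{o(\log N)}$ algorithm under ETH (Section 4).
- For the Variable Smoothing Problem, we prove a dichotomy that covers all self-join-free join queries and all choices of private relations (Section 5).

## 2. Preliminaries

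**Data Model.** A database is a finite set of facts over an infinite domain. Each relation is *private* or *public*, and only private facts can be edited. We write $J+t$ and $J-t$ for $J\cup\{t\}$ and $J\setminus\{t\}$, and $J_R$ for the $R$-facts of $J$. Two distances are in common use:

$$d_\pm(I,J)=|I\triangle J|,\qquad d_{\rm sub}(I,J)=\sum_R\max\{|I_R\setminus J_R|,\ |J_R\setminus I_R|\}.$$

The first counts insertions and deletions. The second, used by Dong and Yi, also counts a substitution within a relation as one edit.

**Conjunctive Queries.** A conjunctive query (CQ) has the form
$$q(\mathbf z)\leftarrow R_1(\mathbf x_1),\dots,R_m(\mathbf x_m),$$
possibly with disequalities between distinct variables. Every variable occurs in an atom, and some atom is private. A *match* in $J$ is a valuation that satisfies the disequalities and maps every atom into $J$. It *uses* the at most $m$ facts in its image. The set $q(J)$ of *answers* consists of the restrictions of matches to $\mathbf z$. The query is *full* if $\mathbf z$ lists all variables, and *Boolean* if $\mathbf z$ is empty.

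**Smooth Sensitivity.** Put $\lambda=e^{-\beta}$, so that $\lambda\le 1-1/h$. For either distance $d$, define

$$LS(J)=\max_{d(J,J')=1}\big||q(J)|-|q(J')|\big|,\qquad SS(I)=\max_J\lambda^{d(I,J)}LS(J),$$

where all databases agree on the public relations. We take $\lambda$ rational so that values can be compared exactly.

**Attacks.** An *attack* on $I$ is a pair $(J,t)$, where $t$ is a private fact. Its *critical answers* are those in $q(J+t)\setminus q(J-t)$. Their number $\Delta(J,t)$ is its *gain*, and $\lambda^{d(I,J)}\Delta(J,t)$ is its *value*.

Inserting or deleting $t$ changes the count by $\Delta(J,t)$. A substitution gives a database $J-s+t$ that lies between $J-s$ and $J+t$. By monotonicity, it changes the count by at most $\max\{\Delta(J,s),\Delta(J,t)\}$. Hence **$SS(I)$ is the largest value of an attack**. The maximum exists because the gain at distance $d$ is an integer of size at most $(|I|+d+1)^m$.

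We write $A=J\setminus I$ and $D=I\setminus J$. An optimal attack is *minimal* if $|A|+|D|$ is smallest among optimal attacks. The gain does not depend on whether $t\in J$, so a minimal attack has $t\notin A\cup D$.

**Conventions.** The query is fixed, $N=|I|$, and $n=N+mh$. Running times omit factors polynomial in the bit length of rational parameters. ETH is used in the form that 3-SAT on $v$ variables has no $2^{o(v)}$ algorithm (Impagliazzo & Paturi, 2001).

Let $C$ consist of the constants of $I$ and $\rho mh$ fresh ones, where $\rho$ is the largest arity. Let $\Phi$ be the set of the $n^{O(1)}$ private facts over $C$. Renaming fresh constants preserves values. Whenever $|A|\le(m-1)h$, we may therefore assume $A+t\subseteq\Phi$.

## 3. Algorithms for Full Queries

The algorithm rests on one fact. Each edit of an optimal attack must account for a $1/h$ share of the gain, since otherwise the attacker would undo it.

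**Lemma 3.1.** *Let $(J,t)$ be a minimal optimal attack. If $q$ is full, then $D=\emptyset$. If $q$ is full or the distance is $d_\pm$, then $|A|\le(m-1)h$.*

*Proof.* For a full query, the gain is the number of matches in $J+t$ that use $t$. Restoring the facts of $D$ cannot lower this number or raise either distance. So $D=\emptyset$.

Under either hypothesis, undoing one insertion now lowers the distance by exactly one. Let $\Delta=\Delta(J,t)$. If $\Delta=0$, then $A=\emptyset$ by minimality. Otherwise, choose one match in $J+t$ for each critical answer. For $f\in A$, let $c_f$ be the number of chosen matches that use $f$.

An answer whose chosen match avoids $f$ is still critical for $(J-f,t)$. Optimality gives $\Delta-c_f\le\lambda\Delta$, so $c_f\ge\Delta/h$. Every chosen match uses $t$, and hence at most $m-1$ facts of $A$. Therefore

$$|A|\,\Delta/h\le\sum_{f\in A}c_f\le(m-1)\Delta.\qquad\square$$

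> **Algorithm 1: SmoothFull**
>
> 1. For each $t\in\Phi$ and $A\subseteq\Phi\setminus I$ with $|A|\le(m-1)h$, compute $\lambda^{|A|}\Delta(I\cup A,t)$.
> 2. Return the largest value.

**Running Time.** There are $n^{O(h)}$ candidates, and each takes time $n^{O(1)}$. This proves the first part of the next theorem. The second part is proved in Appendix A.

**Theorem 3.2.** *For every full CQ and either distance, $SS(I)$ is computable in time $n^{O(h)}$. Under ETH, there is a full CQ for which it is not computable in time $g(h)N^{o(h)}$ for any computable function $g$.*

**Extension to Subgraph Counts.** The proof of Lemma 3.1 applies unchanged to counting copies of a fixed undirected graph $H$ under edge privacy, with edges as facts and $m=|E(H)|$. The smooth sensitivity of every such count is thus computable in polynomial time for fixed $\beta$.

## 4. Algorithms for Queries with Projection

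With projection, deletions help the attacker, because they destroy the alternative matches of an answer. An optimal attack can make $\Theta(\log N)$ deletions, so exhaustive search is no longer polynomial. Section 4.1 avoids this search for $d_\pm$. Section 4.2 shows that it cannot be avoided for $d_{\rm sub}$.

### 4.1. Insertions and Deletions

**Theorem 4.1.** *Let the distance be $d_\pm$. For every CQ and rational $\tau\in(0,1]$, the number $\max\{SS(I),\tau\}$ is computable in time $(n/\tau)^{O(h^2)}$. If the query is non-Boolean and all its relations are private, then $SS(I)$ itself is computable in polynomial time for every fixed $\lambda$.*

The second statement follows from the first with $\tau=\lambda^m$. Indeed, inserting the facts of a match with distinct fresh values creates a new answer. One of these at most $m$ insertions changes the count, so $SS(I)\ge\lambda^m$.

For other queries the floor $\tau$ can be necessary. Take $q()\leftarrow R(x),E(x,y),R(y)$, where the public relation $E$ is a nonempty graph and $R$ holds its vertices. Then $SS(I)=\lambda^{k-1}$, where $k$ is the size of a minimum vertex cover. For constant $\tau$, however, $\max\{SS,\tau\}$ is still a smooth upper bound on $LS$ and can be used to scale noise.

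We prove the first statement in three steps. Assume $SS(I)>\tau$, and fix a minimal optimal attack $(J,t)$ with gain $\Delta$. By Lemma 3.1, we can try all possibilities for $A$ and $t$. It remains to find $D$.

**Step 1. List the ways to make one answer critical.** Put $K=I\cup A$. Since $\Delta\le|q(K+t)|\le n^m$ and $\lambda^h\le1/2$, we have

$$|D|\le\ell:=h\lceil\log_2(n^m/\tau)\rceil.$$

Call the private facts of $I-t$ *deletable*. For each $b\in q(K+t)$, run the following search from $T=\emptyset$:

- If $b$ has no match in $(K-t)\setminus T$, output $T$.
- Otherwise, if $|T|<\ell$, pick one such match and branch on adding each of its deletable facts to $T$.

Each search has at most $m^\ell$ outputs. Let $\mathcal F$ consist of $\emptyset$ and all subsets of outputs. Then $|\mathcal F|\le n^m(2m)^\ell$.

If $b$ is critical, every match picked in its search contains a fact of $D$. Following those branches leads to an output $T_b\subseteq D$.

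**Step 2. Show that every deletion serves many answers.**

**Definition 4.2.** A set $X$ of deletable facts is *well covered* if, for every weighting $w:X\to\mathbb R_{\ge0}$, some $T\in\mathcal F$ with $T\subseteq X$ has $w(T)\ge w(X)/h$.

**Lemma 4.3.** *The set $D$ is well covered.*

*Proof.* Restore one fact $f\in D$. A critical answer $b$ with $f\notin T_b$ remains critical, because $J+f-t\subseteq(K-t)\setminus T_b$. As in Lemma 3.1, optimality forces $f\in T_b$ for at least $\Delta/h$ critical answers $b$. Hence $\sum_b w(T_b)\ge(\Delta/h)\,w(D)$. One of the $\Delta$ terms is at least $w(D)/h$. $\square$

**Step 3. Enumerate the well covered sets.** A greedy argument writes $D$ as a union of $O(h\log\ell)$ members of $\mathcal F$. That leaves $N^{O(\log\log N)}$ candidates. The next lemma, proved in Appendix B.1, gives a polynomial bound.

**Lemma 4.4.** *There are at most $(2^j|\mathcal F|)^h$ well covered sets of size $j$.*

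Every subset of a well covered set is well covered: extend its weighting by zero, and use that $\mathcal F$ is closed under subsets. We can therefore build these sets one element at a time.

A linear program tests a nonempty set $X$. Minimize $s$ subject to $w\ge0$, $w(X)=1$, and $w(T)\le s$ for all $T\in\mathcal F$ contained in $X$. The set is well covered exactly when the optimum is at least $1/h$.

> **Algorithm 2: SmoothProjection**
>
> 1. For each pair $(A,t)$ tried by Algorithm 1:
>    - Build $\mathcal F$, and set $\mathcal L_0=\{\emptyset\}$.
>    - For $j=1,\dots,\ell$, let $\mathcal L_j$ contain the well covered sets that extend a member of $\mathcal L_{j-1}$ by one fact.
>    - For each $D\in\bigcup_j\mathcal L_j$, compute the value of $((I\cup A)\setminus D,\ t)$.
> 2. Return the maximum of $\tau$ and the computed values.

Every computed value belongs to an attack. If $SS(I)>\tau$, Lemma 4.3 shows that an optimal attack is among them.

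**Running Time.** Each list has at most $(2^\ell|\mathcal F|)^h=(n/\tau)^{O(h^2)}$ members. Each linear program has size $(n/\tau)^{O(h)}$, and there are $n^{O(h)}$ pairs $(A,t)$. This proves Theorem 4.1.

### 4.2. Substitutions

Under $d_{\rm sub}$, each deletion brings a free insertion into the same relation. An attacker who makes $\Theta(\log N)$ deletions can use these insertions to solve a covering problem.

**Theorem 4.5.** *Fix $\lambda$, and let the distance be $d_{\rm sub}$. For every non-Boolean CQ over private relations, $SS(I)$ is computable in time $N^{O(\log N)}$. Under ETH, it is not computable in time $N^{o(\log N)}$ for the query*
$$q(x)\leftarrow E(x,y,z),R(y),S(z)$$
*with all three relations private.*

The proof is in Appendix B.2.

## 5. Algorithms for Variable Smoothing

We now ask when $h$ can be removed from the exponent. A *self-join-free join query* is a full CQ with distinct relation symbols, no disequalities, and no variable repeated within an atom. We identify each atom with its relation. By Lemma 3.1, the choice of distance does not matter.

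A variable is *local* if it occurs in only one atom. A private atom is *loose* if it has a local variable, and *tight* otherwise. A *path* is a sequence of variables in which consecutive ones share an atom.

**Definition 5.1.** A *bridge* is a triple $(U,R,S)$ of distinct private atoms such that $R$ and $S$ are tight, and some path from $\mathrm{var}(R)$ to $\mathrm{var}(S)$ avoids
$$\mathrm{var}(U)\cup(\mathrm{var}(R)\cap\mathrm{var}(S)).$$

**Theorem 5.2.** *Let $q$ be a self-join-free join query. If $q$ has no bridge, then $SS(I)$ is computable in time polynomial in $N$ and $h$. Otherwise, computing it is **NP**-hard even for $h\le N$, and W[1]-hard with parameter $h$.*

For example, a query is tractable whenever every private table has a column that is not joined on. With all relations private, the triangle and the chain of four binary atoms are tractable. The four-cycle and the chain of five binary atoms are hard.

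### 5.1. Queries without a Bridge

We try each $t\in\Phi$. Let $U$ be its atom. Insertions into $U$ do not affect the gain, so we distribute at most $(m-1)h$ insertions among the other private atoms.

**Step 1. Loose atoms.** Here we use the argument of Bian et al. that mixing kinds of edits does not help.

**Lemma 5.3.** *In some optimal attack with $D=\emptyset$ and $|A|\le(m-1)h$, the facts inserted into each loose atom agree on its non-local variables.*

*Proof.* Start from a minimal optimal attack, and let $V\ne U$ be loose. For a valuation $s$ of its non-local variables, let $c(s)$ be the number of $V$-facts that agree with $s$. The gain equals $\sum_s c(s)\gamma(s)$, where $\gamma(s)$ counts the completions of $s$ and $t$ through the remaining atoms. As there are no self-joins, $\gamma$ does not depend on the $V$-facts.

Among the values $s$ that received insertions, choose one with the largest $\gamma(s)$. Move all insertions into $V$ to this value, using fresh local values to keep the facts distinct. The distance is unchanged, and the gain does not fall. Repeat for each loose atom. $\square$

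We can thus enumerate one value $s$ over $C$ and one multiplicity for each loose atom. There are $n^{O(1)}$ choices. Fix one and insert its facts.

**Step 2. Tight atoms.** Let $\mathcal A$ be a set of atoms other than $U$, and let $\zeta$ be a partial valuation that maps $U$ to $t$. Let $G_{\mathcal A,\zeta}(j)$ be the largest number of extensions of $\zeta$ to the variables of $\mathcal A$ that satisfy $\mathcal A$, after at most $j$ insertions over $C$ into its tight atoms. We compute it for all $j\le(m-1)h$ by the first rule that applies.

- **R1.** If $\mathcal A$ has no tight atom, count the extensions directly.
- **R2.** If $\mathcal A$ is one tight atom with all variables fixed, return $1$ if its fact is present or $j\ge1$. Otherwise return $0$.
- **R3.** If $\mathcal A$ splits into two nonempty parts that share no unfixed variable, return $\max_{j_1+j_2=j}G_1(j_1)G_2(j_2)$, where $G_1,G_2$ are the tables of the parts.
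- **R4.** Otherwise, choose an unfixed variable $w$ that lies in every tight atom of $\mathcal A$. Return the maximum of $\sum_{a\in C}G_{\mathcal A,\zeta[w\mapsto a]}(j_a)$ subject to $\sum_a j_a=j$.

**Lemma 5.4.** *If $q$ has no bridge, the variable required in R4 exists.*

The proof is in Appendix C.1. Rule R3 is correct because the two parts use different relations. In R4, the variable $w$ is non-local, so it only takes values in $C$. Each inserted fact specifies $w$ and therefore affects only one summand.

At the root, $\mathcal A$ contains all atoms except $U$, and $\zeta$ fixes only $\mathrm{var}(U)$. We return the largest $\lambda^{j_0+j}G_{\mathcal A,\zeta}(j)$ over all choices, where $j_0$ is the number of insertions made in Step 1.

**Running Time.** The recursion has constant depth and branching $O(n)$. Rule R4 is evaluated by adding one summand at a time, with $O(h^2)$ operations for each. The total time is $n^{O(1)}$.

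### 5.2. Queries with a Bridge

A bridge lets the facts of $R$ and $S$ act as the vertices of a bipartite graph, with the path encoding its edges. The attacker may also insert into other relations, choose $t$ in another atom, or make any number of edits. In Appendix C.2 we pad the instance and choose $\lambda$ so that none of these options helps. An optimal attack then selects a densest set of $k$ vertices.

## 6. Related Work

**Smooth Sensitivity.** Residual sensitivity (Dong & Yi, 2021; 2022) is a polynomial-time upper bound that is within a constant factor of $SS$ for full CQs. Its computation also stops at distance $O(1/\beta)$, using the explicit polynomial form of the bound. Lemma 3.1 obtains such a cutoff for the exact quantity. Tao et al. (2020) compute local sensitivities of joins. Karwa et al. (2014) prove that the smooth sensitivity of the 2-triangle count is **NP**-hard. By Section 3, that hardness cannot hold for a fixed $\beta$ unless **P** = **NP**.

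**Data Poisoning.** The concentration of the budget in Lemma 5.3 comes from Bian et al. (2024), who also analyze single edits. Their hardness proof inflates some counts so that editing them is useless, and we use the same device in Appendix C.2. They do not consider joins or privacy.

**Editing Databases.** Abo Khamis et al. (2025) maximize a join count by inserting a bounded number of facts from a given pool. Their tractable queries are the hierarchical ones. Rules R3 and R4 are their two convolutions, and our reduction starts from the same biclique problem. Our boundary differs because insertions are unrestricted and the optimum chooses its own budget. The vertex cover example in Section 4.1 is an instance of resilience (Freire et al., 2015).

**Fractional Covers.** Lemma 4.4 is in the tradition of counting with Shearer's inequality (Chung et al., 1986; Friedgut & Kahn, 1998). Marx (2008) and Grohe and Marx (2014) turn such bounds into enumeration algorithms. Here the cover varies with the set being counted, and we can afford only a factor $2^{O(hj)}$ for this freedom.

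## 7. Conclusion, Limitations, and Future Work

The question of Dong and Yi has a positive answer for all full CQs. For non-Boolean queries with projection over private relations, the answer is positive without substitutions and, under ETH, negative with them. For self-join-free joins, bridges determine whether the dependence on $1/\beta$ can be polynomial.

These are complexity results, and we have not implemented the algorithms. The exponents in Sections 3 and 4 are large for small $\beta$. We also do not treat key constraints or comparison predicates. It remains open whether the exponent in Theorem 4.1 can be lowered to $O(h)$, and whether Theorem 5.2 extends to self-joins.

## A. Missing Details in Section 3

### A.1. Proof of the Lower Bound in Theorem 3.2

Under ETH, $k$-Clique on a graph $G$ has no $g(k)|G|^{o(k)}$ algorithm (Chen et al., 2006). Let $k\ge3$, and consider the full query with body
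$$U(w),\ R(x),\ R(y),\ E(w,x,y).$$
The relations $U$ and $R$ are private and empty. The public relation $E$ contains $(0,u,v)$ and $(0,v,u)$ for each edge $uv$ of $G$.

Set $\lambda=(2k-3)/(2k+1)$, so that $h=\Theta(k)$ and $\frac{k-2}{k}<\lambda<\frac{k-1}{k+1}$. Let $\psi(j)=\lambda^j j(j-1)$. For $j\ge2$ we have $\psi(j+1)/\psi(j)=\lambda\frac{j+1}{j-1}$. Hence $\psi$ has its unique maximum at $j=k$.

Consider an attack with $j$ insertions and positive gain.

- If $t=U(0)$, the gain is at most $j(j-1)$. Equality holds exactly when the inserted facts are the $R$-facts of a $j$-clique.
- If $t$ is an $R$-fact, then $U(0)$ must be inserted and $j\ge2$. The gain is at most $2(j-1)\le j(j-1)$, and the last inequality is strict for $j=k$.

So $SS(I)=\psi(k)$ if and only if $G$ has a $k$-clique. $\square$

## B. Missing Details in Section 4

### B.1. Proof of Lemma 4.4

Let $\mathcal K$ be the family of well covered sets of size $j$, and assume it is nonempty. Order the deletable facts, and write each $X\in\mathcal K$ as a sequence $f_1<\dots<f_j$.

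Among the members of $\mathcal K$ that begin with $f_1,\dots,f_{i-1}$, let $\pi_i$ be the fraction whose next element is $f_i$. Then $\prod_i\pi_i=1/|\mathcal K|$. Apply Definition 4.2 with $w(f_i)=-\log\pi_i$. We obtain $T_X\in\mathcal F$ with $T_X\subseteq X$ and

$$\prod_{i:\,f_i\notin T_X}\pi_i\ \ge\ |\mathcal K|^{-1+1/h}.\tag{1}$$

Now generate a random sequence. Choose $T\in\mathcal F$ and $P\subseteq\{1,\dots,j\}$ uniformly and independently, and fail if $|T|\ne|P|$. Fill the positions from left to right:

- At a position in $P$, write the smallest element of $T$ not yet assigned to a position in $P$.
- At any other position, choose a uniform member of $\mathcal K$ that extends the current prefix, and copy its next element. Fail if there is no such member.

Fix $X\in\mathcal K$. With probability $1/(2^j|\mathcal F|)$, we choose $T=T_X$ and choose for $P$ the positions of $T_X$ in $X$. Given these choices, the probability of producing $X$ is the left side of (1). Different outputs are disjoint events, so

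$$1\ \ge\ |\mathcal K|\cdot\frac{|\mathcal K|^{-1+1/h}}{2^j|\mathcal F|}.$$

Rearranging gives $|\mathcal K|\le(2^j|\mathcal F|)^h$. $\square$

### B.2. Proof of Theorem 4.5

**Upper bound.** As in Section 4.1, $SS(I)\ge\lambda^m$. An attack at distance $d$ has value at most $\lambda^d(N+d+1)^m$. An optimal attack therefore has $d=O(\log N)$. Up to renaming fresh constants, there are $N^{O(\log N)}$ such attacks.

**Constructing a covering instance.** Take a 3-CNF formula on $v$ variables, and split them into $k=\lceil\sqrt v\rceil$ groups of size at most $k$. Let the universe $Y$ consist of the clauses and the groups, and put $u=|Y|=O(v^3)$. For each assignment to a group, create the set containing that group and the clauses the assignment satisfies. The formula is satisfiable exactly when $k$ of these sets cover $Y$.

**Constructing the database.** Put $M=\lceil h\lambda^{-k}(u+k+3)\rceil$ and $L=M+u$. Take $M$ constants, called *heavy*, and further constants $y_0,\dots,y_k,z_0,\dots,z_k$. The database contains:

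- $R(y_i)$ and $S(z_i)$ for $0\le i\le k$;
- $E(b,y_i,z_i)$ for each heavy $b$ and $0\le i\le k$;
- $E(e,s,z_0)$ for each set $s$ and each element $e\in s$.

Its size is $N=2^{O(k)}$. We claim that $SS(I)\ge\lambda^kL$ if and only if a cover exists. An $N^{o(\log N)}$ algorithm would then decide the formula in time $2^{o(v)}$.

**A cover gives an attack.** Substitute the $R$-facts of the $k$ covering sets for $R(y_1),\dots,R(y_k)$, and take $t=S(z_0)$. All heavy constants and all elements of $Y$ are critical. The value is $\lambda^kL$.

**An attack gives a cover.** Suppose an attack at distance $d$ has value at least $\lambda^kL$. Every answer is the first entry of an $E$-fact. Hence $J+t$ has at most $u+d+1$ answers that are not heavy, and the value is at most $\lambda^d(L+d+1)$.

Since $L\ge h(k+3)$, this bound decreases in $d$. At $d=k+1$ it is at most $\lambda^k(1-1/h)(1+1/h)L<\lambda^kL$. Thus $d\le k$.

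The gain is at least $\lambda^kL\ge u+k+3$, so two distinct heavy answers $b,b'$ are critical. The set $D+t$ has at most $k+1$ elements. It must meet each of the $k+1$ disjoint sets
$$\{E(b,y_i,z_i),\ R(y_i),\ S(z_i)\},\qquad 0\le i\le k.$$
It therefore consists of exactly one fact from each. The same holds for $b'$, so $D+t$ contains no $E$-fact. Moreover, $t\in I$ and $|D|=d=k$.

By the formula for $d_{\rm sub}$, no relation then receives more insertions than deletions. So $E$ is unchanged, and at most $k$ facts are inserted into $R$. The gain must be at least $L$, which forces every $e\in Y$ to be an answer of $J+t$. The inserted $R$-facts thus name a cover. $\square$

## C. Missing Details in Section 5

### C.1. Proof of Lemma 5.4

Rules R1–R3 do not apply. Hence every atom of $\mathcal A$ has an unfixed variable, and any two unfixed variables of $\mathcal A$ are joined by a path of unfixed variables. Such a path avoids $\mathrm{var}(U)$.

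Suppose the lemma fails. Choose a minimal family $R_1,\dots,R_s$ of tight atoms of $\mathcal A$ whose sets $X_1,\dots,X_s$ of unfixed variables have empty intersection. Then $s\ge2$.

If $s=2$, all common variables of $R_1$ and $R_2$ are fixed. A path of unfixed variables from $X_1$ to $X_2$ makes $(U,R_1,R_2)$ a bridge.

If $s\ge3$, minimality gives $x\in\bigcap_{i\ne2}X_i$ and $y\in\bigcap_{i\ne1}X_i$. Then $x\notin X_2$ and $y\notin X_1$, and both variables occur in $R_3$. The path $x,y$ again makes $(U,R_1,R_2)$ a bridge. $\square$

### C.2. Proof of the Hardness in Theorem 5.2

We reduce from Balanced Biclique: given a bipartite graph $G$ on $p$ vertices and an even $k\le p$, decide whether $G$ contains $K_{k/2,k/2}$. This problem is **NP**-complete (Garey & Johnson, 1979, GT24) and W[1]-hard with parameter $k$ (Lin, 2018). Write $e(Z)$ for the number of edges of $G$ within a vertex set $Z$. The answer is positive exactly when $\max_{|Z|=k}e(Z)=k^2/4$.

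**Choosing a bridge.** Choose a bridge $(U,R,S)$ that minimizes the size of
$$W=\mathrm{var}(U)\cup\mathrm{var}(R)\cup\mathrm{var}(S).$$
Let $x=v_0,\dots,v_r=y$ be a shortest path for it. Then $r\ge1$, and the interior variables of the path lie outside $W$. Among $U,R,S$, only $R$ contains $x$ and only $S$ contains $y$.

Call an atom *inner* if all its variables are in $W$, and *outer* otherwise. Every private inner atom $V$ has the following properties.

- **P1.** If $V$ contains neither $x$ nor $y$, then the variables of $V,R,S$ cover $W$.
- **P2.** If $V$ contains $x$ but not $y$, then the variables of $U,V,S$ cover $W$. The symmetric statement holds for $y$ and $R$.

For P1, the same path makes $(V,R,S)$ a bridge. For P2, the atom $V$ is tight, because either $V=R$ or each of its variables also occurs in one of $U,R,S$. The same path then makes $(U,V,S)$ a bridge. Both properties now follow from the minimality of $W$.

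**Constructing the database.** Set
$$\lambda=\frac{2k+1}{2k+3},\qquad h=k+2,\qquad B=p+mh,\qquad L=7h^2B^3.$$
Form a bipartite graph $G^+$ by attaching $L$ leaves to every vertex of $G$ and adding $L$ isolated edges. Let $c$ be the number of variables outside $W$, and put
$$P=|V(G^+)|+|E(G^+)|+B,\qquad M=BP^{|\mathrm{var}(q)|}+1.$$

For each edge $(a,b)$ of $G^+$, with $a$ on the left, define $M^c$ *standard* valuations:

- $x=a$ and $y=b$, and every other variable of $W$ is $0$;
- each interior path variable takes any value $(a,b,i)$ with $1\le i\le M$;
- each remaining variable takes any value in $\{1,\dots,M\}$.

Let $I^+$ consist of the facts used by standard valuations. Its matches are exactly the standard valuations, since the atoms along the path force $x$, $y$ and the interior variables to describe one edge.

The only $U$-fact of $I^+$ is $t_0=U(0,\dots,0)$. Each left vertex $v$ has one $R$-fact $f_v$, and each right vertex $v$ has one $S$-fact $f_v$. Define
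$$I=I^+\setminus\big(\{t_0\}\cup\{f_v:v\in V(G)\}\big).$$
This construction takes polynomial time, and $h\le|I|$.

A *regular* attack takes $t=t_0$ and inserts $\{f_v:v\in Z\}$ for some $Z\subseteq V(G)$. Its gain is
$$M^c\big((|Z|+1)L+e(Z)\big).\tag{2}$$

By Lemma 3.1, we need only consider attacks with $D=\emptyset$, $t\notin A$, and $d=|A|\le(m-1)h$. In particular, $d+1\le mh\le B$.

**Claim.** *If such an attack has gain at least $M^c(dL+3B^3)$, then some regular attack with $d$ insertions has the same gain.*

*Proof.* Call a match in $J+t$ *stray* if it maps an outer atom to a fact of $A+t$. There are at most $B$ such facts, and each fixes a variable outside $W$. A variable in $W$ has at most $P$ possible values, and any other variable has at most $MP$. So there are at most $BP^{|\mathrm{var}(q)|}M^{c-1}<M^c$ stray matches. If $c=0$, there are none.

Consider the matches that use $t$ and are not stray. Let $\Theta$ be the number of their restrictions to $W$. These matches map all outer atoms into $I$, so each restriction has at most $M^c$ extensions. The gain is thus less than $M^c(\Theta+1)$, which gives
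$$\Theta>dL+2B^3.\tag{3}$$
In particular $\Theta>0$, so the atom $V$ of $t$ is inner.

If $r\ge2$, the atoms along the path are outer, so $(x,y)$ is an edge of $G^+$ in each of these matches. If $r=1$, an atom containing both $x$ and $y$ allows at most $d+1$ further pairs. In both cases the pairs $(x,y)$ lie in a bipartite graph $G'$ obtained by adding at most $mh$ edges to $G^+$. Its degrees are at most $L+B$.

Call the facts of $I$ *old* and those of $A$ *new*. We distinguish three cases.

*Case 1: $V$ contains both $x$ and $y$.* A restriction is determined by its facts in $U,R,S$. There are at most $d$ facts in $U$. Since $t$ fixes $x$ and $y$, there are at most $d+1$ choices in each of $R$ and $S$. Thus $\Theta\le B^3$, contradicting (3).

*Case 2: $V$ contains exactly one of them, say $x$.* By P2, a restriction is determined by its facts in $U$ and $S$. There are at most $d$ facts in $U$. The $S$-fact is either new or the old fact of a $G'$-neighbor of the fixed value of $x$. Thus $\Theta\le d(d+L+B)\le dL+2B^2$, contradicting (3).

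*Case 3: $V$ contains neither.* By P1, a restriction is determined by its pair of facts in $R$ and $S$. At most $B^2$ pairs consist of two new facts. Divide the other pairs into groups: one for the pairs of two old facts, and one for each new fact of $R$ or $S$.

The first group has at most $L+B$ pairs, which come from the $L$ isolated edges and the added edges. Every other group has at most $L+B$ pairs by the degree bound. If at most $d$ groups were nonempty, then $\Theta\le d(L+B)+B^2$, contradicting (3). Hence all $d$ new facts lie in $R$ or $S$, and all $d+1$ groups are nonempty.

It follows that $J$ has no $U$-fact, so $V=U$. A match from the first group maps every atom except $U$ into $I$. Therefore $t$ is $0$ on all non-local variables of $U$, and replacing $t$ by $t_0$ preserves the gain.

Let $f$ be a new $R$-fact, and take a match from its group. Since $R$ is tight, each of its variables occurs in another atom. That atom is mapped to $t$ or to an old fact. Hence $f$ assigns a left vertex $v$ of $G^+$ to $x$, and $0$ to all its other variables. So $f=f_v$, and $v\in V(G)$ because $f$ is new. The same argument applies to $S$. Thus $(J,t_0)$ is regular. $\square$

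**Fixing the number of insertions.** Let $\varphi(d)=\lambda^d(d+1)$. The ratio $\varphi(d+1)/\varphi(d)$ decreases in $d$, and
$$\frac{\varphi(k-1)}{\varphi(k)}=1-\frac1{(k+1)(2k+1)},\qquad \frac{\varphi(k+1)}{\varphi(k)}=1-\frac1{(k+1)(2k+3)}.$$
Therefore $\varphi(k)\ge\varphi(0)=1$, and $\varphi(d)\le\varphi(k)-1/(2h^2)$ for every $d\ne k$.

By (2) and the claim, each attack under consideration has gain at most $M^c((d+1)L+3B^3)$. If $d\ne k$, the choice of $L$ bounds its value by
$$M^c\big(\varphi(d)L+3B^3\big)<M^c\varphi(k)L.$$
If $d=k$ and the gain is below the threshold of the claim, the value is also less than $M^c\varphi(k)L$. Every regular attack with $k$ insertions has value at least $M^c\varphi(k)L$. We conclude that
$$SS(I)=\lambda^kM^c\Big((k+1)L+\max_{|Z|=k}e(Z)\Big).$$

This number decides the biclique instance. Since $h=k+2$, the reduction gives both **NP**-hardness and W[1]-hardness. $\square$
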